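\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rkp}{\operatorname{rank}_+}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{On the Size of Polyhedral Fenchel-Type Representations\\ of Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Fenchel-type representation expresses a monotone operator through the solution of an auxiliary monotone variational inequality. The simplest auxiliary problems have an affine operator and a polytope as the domain. We ask how many linear inequalities this polytope needs in order to represent {\sl exactly} a strongly monotone operator which is affine on each of the $m$ simplices of a triangulation. In every fixed dimension, $O(m\ln(2\kappa\chi))$ inequalities suffice, where $\kappa$ is the condition number of the operator and $\chi$ is the ratio of the diameter of the domain to the smallest altitude of a simplex. The logarithm of $\kappa$ is necessary already for seven affine pieces in the plane. For well-conditioned operators on regular grids the worst-case size is, up to logarithmic factors, $\sqrt m$. For gradient fields the upper bounds are achieved by convex quadratic programs.
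\end{abstract}

\section{Introduction}
A variational inequality (v.i.) with a monotone operator $\Phi$ can be solved on a domain known only through a Linear Minimization Oracle once $\Phi$ is given by a {\sl Fenchel-type representation}. This notion, due to Juditsky and Nemirovski \cite{JN}, refers to a formula $\Phi(x)=Ay(x)+a$ in which $y(x)$ solves an auxiliary monotone v.i. on a set $Y$. The iterations are then carried out on $Y$, so their cost depends on how complicated $Y$ and the auxiliary operator are. The calculus of \cite{JN} assembles representations from those of affine operators and gradient fields. It does not say how large a representation of a given simple form has to be when the operator comes without such a decomposition.

We study this question for {\sl polyhedral} representations, where the auxiliary operator is affine and $Y$ is a polytope, so that the auxiliary v.i. is a monotone linear complementarity problem. Solution maps of such problems are piecewise polyhedral \cite{Rob}, and we therefore ask: {\sl how many linear inequalities are needed to represent exactly a strongly monotone operator with $m$ affine pieces?} On the line the operator is a sum of $m$ ramps, and $2m$ inequalities suffice whatever the slopes are. In higher dimensions the condition number $\kappa$ of the operator enters, but only through its logarithm. We prove the bound $O(m\ln(2\kappa\chi))$, where $\chi$ measures the fineness of the triangulation, and show that the dependence on $\kappa$ cannot be improved. When $\kappa$ is bounded and the triangulation is a regular grid, many pieces can share the same inequalities, and the worst-case size is $\sqrt m$ up to logarithmic factors.

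We know of no earlier bounds of this kind. Piecewise linear systems can be rewritten as complementarity problems \cite{EL}, but that reduction is not concerned with monotonicity. Calculus rules for conic representations of monotone fields are developed in \cite{JN2}, and for piecewise polyhedral maximal monotone maps in \cite{LRS}. The universality theorems \cite{Gou,MFS} deal with approximation in the related setting of nonexpansive maps. The closest quantitative result is the theorem of Ben-Tal and Nemirovski \cite{BTN} that a Euclidean ball can be {\sl approximated} within $\delta$ using a number of inequalities proportional to $\ln(1/\delta)$. We use their construction throughout; the difficulty is to end up with no error at all. Our link between size and nonnegative rank is modelled on the theorem of Yannakakis \cite{Yan}. It leads to the problem of folding a polyhedral space isometrically into a Euclidean one. Such foldings exist by theorems of Zalgaller and Krat (see \cite{Min}). However, their number of pieces may have to grow as a power of $\kappa$, so counting pieces cannot give a logarithmic bound.

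Section \ref{sec:prel} collects the definitions and tools. Section \ref{sec:rep} relates representations to factorizations of a kernel associated with the operator. The general upper bound is stated in Section \ref{sec:main}, and the bound for well-conditioned operators in Section \ref{sec:well}. Section \ref{sec:ill} presents the examples which give the lower bounds. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prel}
Throughout, $|\cdot|$ is the Euclidean norm, $s_\pm=\max\{\pm s,0\}$, and constants hidden in $O(\cdot)$ depend only on the dimension.

\paragraph{Representations and their size.} Let $X\subset\bR^n$ be convex and compact. Let $Y$ be a closed convex set in a Euclidean space $F$, let $G:Y\to F$ be monotone, and let $y\mapsto Ay+a$ map $F$ to $\bR^n$. As in \cite{JN}, these data {\sl represent} $\Phi$ on $X$ if for every $x\in X$ there is $y(x)\in Y$ with
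\begin{equation}\label{rep}
\Phi(x)=Ay(x)+a,\qquad \ip{G(y(x))-A^*x}{y-y(x)}\ge0\quad\forall y\in Y.
\end{equation}
We call the representation {\sl polyhedral} if $G$ is affine and $Y$ is a bounded polyhedron. The auxiliary v.i. is then solvable for all $x\in\bR^n$, as \cite{JN} requires. The {\sl size} is the number of inequalities in a description of $Y$ by linear inequalities and equations. It also bounds the dimension of $Y$. We write $\Size(\Phi)$ for the smallest size of a polyhedral representation.

\paragraph{Piecewise affine operators.} Unless stated otherwise, $X$ is a polytope with nonempty interior and $\cT$ is a triangulation of $X$ with $m$ full-dimensional simplices. With $h(\sigma)$ the smallest altitude of such a simplex $\sigma$, we set
\[
\chi=\max_\sigma\frac{\diam X}{h(\sigma)},\qquad \gamma=\max_\sigma\frac{\diam\sigma}{h(\sigma)}.
\]
For $\kappa\ge1$, the class $\cM(\cT,\kappa)$ consists of the continuous operators $\Phi:X\to\bR^n$ which are affine on every simplex and satisfy, for some $\mu>0$ and all $x,x'\in X$,
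\[
\ip{\Phi(x)-\Phi(x')}{x-x'}\ge\mu|x-x'|^2,\qquad |\Phi(x)-\Phi(x')|\le\kappa\mu|x-x'|.
\]
We abbreviate $\Lambda=\ln(2\kappa\chi)$.

\paragraph{Nonnegative rank.} A {\sl kernel} is a real function $k$ on a product $S\times S'$, viewed as a matrix. Its {\sl nonnegative rank} $\rkp k$ is the least $r$ such that $k(x,x')=\ip{u(x)}{v(x')}$ with $u,v$ taking values in $\bR^r_+$. If $k$ is bounded, then $u,v$ are bounded once the identically zero terms are dropped. Nonnegative rank does not increase under restriction, substitution of arguments, or nonnegative scaling of rows and columns. It is subadditive under sums and under partitions of $S\times S'$ into rectangles. Hence, if $S\times S'$ is {\sl covered} by $q$ rectangles on each of which $\rkp k\le r$, then $\rkp k\le4^qr$.

\begin{lemma}\label{lem:rank}
{\rm(i)} Let $P$ be an affine image of a polyhedron given by $r$ inequalities. If $k(\cdot,x')$ is affine and nonnegative on $P$ for each $x'\in S'$, then $\rkp k\le r+1$ on $P\times S'$.

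{\rm(ii)} Let $u,\bar u$ on $S$ and $v,\bar v$ on $S'$ take values in the unit ball of $\bR^d$, with $|u-\bar u|\le\beta$ and $|v-\bar v|\le\beta$. Then the kernel $2d\beta+\ip uv-\ip{\bar u}{\bar v}$ has nonnegative rank at most $4d$.

{\rm(iii)} Let $k$ be bounded and of rank at most $\rho$. Its rows lie in the convex hull of at most $2\rho$ functions $g$ from its row space with the following property: for all $x'$ and all real $B$,
\[
|g(x')-B|\le3\rho\sup_x|k(x,x')-B|.
\]
In particular, $\rkp k\le2\rho$ if each column of $k$ is within relative error $1/(3\rho)$ of some nonnegative constant. The same holds for rows.
\end{lemma}
\noindent{\bf Proof.} (i) By the Farkas Lemma, $k(\cdot,x')$ is a nonnegative combination of the $r$ slacks and the constant 1.

(ii) The kernel $\ip{u-\bar u}{v}+\ip{\bar u}{v-\bar v}$ is a sum of $2d$ products $fg$ with $|f|\le\beta$ and $|g|\le1$, and $2(\beta+fg)=(\beta+f)(1+g)+(\beta-f)(1-g)$.

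(iii) Fix a row $k_0$. In the closure of the set of differences $k(x,\cdot)-k_0$, choose a basis $\{f_i\}$ of their span with maximal volume. By Cramer's rule each difference has coordinates in $[-1,1]$ in this basis. The functions $g=k_0\pm\rho f_i$ are as required (take $g=k_0$ if all rows coincide). \qed

\medskip
We also use the main theorem of \cite{BTN}: {\sl for $0<\delta\le1/2$ there is a polytope which contains the unit ball of $\bR^d$, is contained in the concentric ball of radius $1+\delta$, and is a linear image of a polyhedron given by $O(\ln(1/\delta))$ inequalities.}

\paragraph{Foldings.} For $w:S\to\bR^d$ let $\Gr w$ be the kernel $\ip{w(x)}{w(x')}$. We say that $w$ is an {\sl $r$-folding} of $\xi:S\to\bR^d$ if
\[
|w(x)|=|\xi(x)|\quad\forall x\in S,\qquad \rkp(\Gr w-\Gr\xi)\le r.
\]
An $r$-folding of an $r'$-folding is an $(r+r')$-folding. The basic example is $s\mapsto|s|$, which is a 2-folding of the identity of $\bR$ because
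\begin{equation}\label{abs}
|s||s'|-ss'=2(s_+s'_-+s_-s'_+).
\end{equation}
Below, ``homogeneous'' means positively homogeneous of degree 1. The next lemma is the mechanism behind \cite{BTN}.

\begin{lemma}\label{lem:fold}
For $0<\delta\le1/2$ there is a homogeneous $O(\ln(1/\delta))$-folding $T_\delta$ of the identity of $\bR^d$ which maps every unit vector to within distance $\delta$ of the first basis vector $e_1$.
\end{lemma}
\noindent{\bf Proof.} By (\ref{abs}), reflecting one side of a hyperplane through the origin onto the other is a 2-folding. One such fold suffices when $d=1$. Otherwise, for $j=2,\dots,d$ in turn, work in the plane of coordinates $1,j$. One fold brings the polar angle into $[0,\pi]$, and $q$ further folds along bisectors bring it into $[0,\pi2^{-q}]$. At the end a unit vector has a nonnegative first coordinate, and its other coordinates are in $[0,\pi2^{-q}]$. Take $q=O(\ln(1/\delta))$. \qed

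\medskip
The following lemma is a version of Brehm's extension theorem \cite{Bre} which keeps track of the rank. Its proof borrows the ``lurking isometry'' argument of interpolation theory \cite{AM}.

\begin{lemma}\label{lem:ext}
If $w$ is an $r$-folding of $\xi:S\to\bR^d$, then $w=T\circ\xi$ for some homogeneous $2r$-folding $T$ of the identity of $\bR^d$.
\end{lemma}
\noindent{\bf Proof.} Write $\Gr w-\Gr\xi=\ip{u(x)}{v(x')}$ with $u,v\ge0$. This kernel is symmetric and vanishes on the diagonal, so $u(x)$ and $v(x)$ have disjoint supports. Put $s=(u-v)/2$, and let $\widehat s$ denote the entrywise absolute value of $s$, here equal to $(u+v)/2$. Then
\[
\Gr w+\Gr s=\Gr\xi+\Gr\widehat s.
\]
A coordinate of $s$ which does not change sign on $S$ contributes equally to both sides, and we delete it. Since the Gram kernels agree, there is an orthogonal matrix $U$ with $U[\xi(x);\widehat s(x)]=[w(x);s(x)]$ for all $x\in S$.

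We claim that for {\sl every} $\xi\in\bR^d$ the equation
\begin{equation}\label{lurk}
U[\xi;\widehat s]=[w;s]
\end{equation}
has a solution $(w,s)$. For $0<\beta<1$ the contraction principle gives a solution of $U[\xi;\beta\widehat s_\beta]=[w_\beta;s_\beta]$, and comparing norms shows that $|w_\beta|\le|\xi|$. If $s_\beta$ is bounded as $\beta\to1$, a limit point solves (\ref{lurk}). Otherwise, dividing by $|s_\beta|$, we get in the limit a unit vector $e$ with $U[0;\widehat e]=[0;e]$. Then $\ip{\widehat s(x)}{\widehat e}=\ip{s(x)}{e}$ for all $x\in S$. Thus $s_i(\cdot)$ does not change sign when $e_i\ne0$, which is a contradiction.

Any two solutions of (\ref{lurk}) satisfy $\ip w{w'}-\ip\xi{\xi'}=\ip{\widehat s}{\widehat s'}-\ip s{s'}\ge0$. Hence $|w|=|\xi|$ and $|w-w'|\le|\xi-\xi'|$. So $w=T(\xi)$ is determined by $\xi$, the map $T$ is homogeneous, and (\ref{abs}) gives the bound on the rank. \qed

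\section{Representations and Factorizations}\label{sec:rep}
\subsection{Outline}
A polyhedral representation certifies that the kernel
\[
\Delta_\Phi(x,x')=\ip{\Phi(x)-\Phi(x')}{x-x'}
\]
is nonnegative by splitting it into two parts. The operator $G$ contributes a squared distance, and each inequality of $Y$ contributes products of slacks and multipliers. Conversely, every such splitting gives a representation. Our task is therefore to find a map $w$ for which $\Delta_\Phi(x,x')-|w(x)-w(x')|^2$ has small nonnegative rank. In this section $\Phi$ is any continuous monotone operator on $X$.

\subsection{The construction}
\begin{proposition}\label{prop:fact}
{\rm(i)} If $\Size(\Phi)\le r$, there are $u,v:X\to\bR^r_+$ and a map $w$ from $X$ to a Euclidean space with
\begin{equation}\label{fact}
\Delta_\Phi(x,x')=|w(x)-w(x')|^2+\ip{u(x)}{v(x')}+\ip{u(x')}{v(x)}.
\end{equation}
{\rm(ii)} If $\Delta_\Phi(x,x')-|w(x)-w(x')|^2$ has nonnegative rank at most $r$ for some $w$, then $\Size(\Phi)\le r+n+2$.
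\end{proposition}
Note that (\ref{fact}) with $x=x'$ gives $\ip{u(x)}{v(x)}=0$.

\medskip\noindent{\bf Proof.} (i) Let $Y$ be given within its affine hull by $By+b\ge0$, and put $u(x)=By(x)+b$. By (\ref{rep}) there is $v(x)\ge0$, orthogonal to $u(x)$, such that $G(y(x))-A^*x-B^*v(x)$ is orthogonal to $Y-Y$. Therefore
\[
\Delta_\Phi(x,x')=\ip{G(y(x))-G(y(x'))}{y(x)-y(x')}-\ip{u(x)-u(x')}{v(x)-v(x')}.
\]
The first term is a positive semidefinite quadratic form of $y(x)-y(x')$, and (\ref{fact}) follows.

(ii) Symmetrizing the factorization, we get (\ref{fact}) with bounded $u$. Put $y(x)=[\Phi(x);u(x)]$ and $y^*(x)=[x;v(x)]$. By (\ref{fact}), the quadratic form $\ip y{y^*}-|w|^2$ vanishes on all differences of the triples $(y(x),y^*(x),w(x))$. By polarization it vanishes on their span. Hence $\ip\eta{\eta^*}\ge0$ on the span $\mathcal L$ of the differences of the pairs $(y(x),y^*(x))$.

Let $F_0$ be the projection of $\mathcal L$ on the first component, and $P$ the orthogonal projector onto $F_0$. If $(0,\eta_0^*)\in\mathcal L$, then $\ip\eta{\eta^*+t\eta_0^*}\ge0$ for all $(\eta,\eta^*)\in\mathcal L$ and all real $t$, so $P\eta^*_0=0$. Thus $\eta\mapsto P\eta^*$ is a well defined monotone linear map on $F_0$. It gives an affine monotone operator $G$ on the affine hull of the points $y(x)$ with $G(y(x))=Py^*(x)$.

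Let $Y$ be the part of this affine hull where $u\ge0$, and let $A[p;u]=p$, $a=0$. For $y=[p;u]\in Y$,
\[
\ip{G(y(x))-A^*x}{y-y(x)}=\ip{v(x)}{u-u(x)}=\ip{v(x)}u\ge0,
\]
which is (\ref{rep}). To make $Y$ bounded, confine $p$ to a large simplex and bound $\sum_iu_i$ from above. \qed

\subsection{Gradient fields}
When $\Phi=\nabla f$ we use instead the kernel
\[
\Delta_f(x,x')=2\left[f(x)-f(x')-\ip{\Phi(x')}{x-x'}\right].
\]
\begin{proposition}\label{prop:grad}
Let $w:X\to\bR^d$ be bounded, and let $\Delta_f(x,x')-|w(x)-w(x')|^2$ have nonnegative rank at most $r$. Then $\Phi$ has a polyhedral representation of size at most $r+n+d+3$ in which $G=\nabla\psi$ for a convex quadratic $\psi$, and
\begin{equation}\label{qp}
f(x)=\max_{y\in Y}\left[\ip x{Ay+a}-\psi(y)\right],\quad x\in X.
\end{equation}
\end{proposition}
\noindent{\bf Proof.} Write the kernel as $2\ip{v(x)}{u(x')}$ with bounded $u,v\ge0$. For $y=[p;z;c;u]$ put $Ay=p$, $a=0$ and $\psi(y)=\frac12|z|^2+c$. Let
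\[
y(x')=\left[\Phi(x');\ w(x');\ \ip{\Phi(x')}{x'}-f(x')-\tfrac12|w(x')|^2;\ u(x')\right].
\]
For fixed $x\in X$, the identity
\[
f(x)-\ip xp+\psi(y)-\tfrac12|w(x)-z|^2=\ip{v(x)}u
\]
holds at all points $y(x')$. Both sides are affine in $y$, so it holds on their affine hull. Let $Y$ be the part of this hull where $u\ge0$, made bounded as above. On $Y$ we get $\ip x{Ay}-\psi(y)\le f(x)$, with equality at $y(x)$. This is (\ref{qp}), and its optimality condition is (\ref{rep}). \qed

\section{Main result}\label{sec:main}
\begin{theorem}\label{thm:main}
For every $n$ there is $C_n$ such that every operator $\Phi\in\cM(\cT,\kappa)$ on a triangulated polytope in $\bR^n$ satisfies
\[
\Size(\Phi)\le C_n\,m\ln(2\kappa\chi).
\]
If $\Phi=\nabla f$, the bound is achieved by a representation of the form {\rm(\ref{qp})} with convex quadratic $\psi$.
\end{theorem}

Shifts and positive scalings of $x$, $\Phi$ and $f$ do not affect the size. In the proofs we therefore assume that
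\begin{equation}\label{norm}
0\in X,\quad\diam X=1,\quad\Phi(0)=0,\quad f(0)=0,\quad\mu=1/\kappa,
\end{equation}
so that $\Phi$ is 1-Lipschitz. The theorem follows from Propositions \ref{prop:fact} and \ref{prop:grad} by summing the next estimate over the simplices.

\begin{proposition}\label{prop:local}
Assume {\rm(\ref{norm})}, and let $\Delta$ be $\Delta_\Phi$ or, when $\Phi=\nabla f$, $\Delta_f$. There is $w:X\to\bR^{n+1}$ with $|w(x)-w(x')|\le1/\chi$ for all $x,x'$, such that
\[
k(x,x')=\Delta(x,x')-|w(x)-w(x')|^2
\]
has nonnegative rank $O(\Lambda)$ on $\sigma\times X$ for every simplex $\sigma$ of $\cT$.
\end{proposition}

The proof occupies Sections \ref{app:complex} and \ref{app:local}. Near an interior point of a face, the problem splits into a Euclidean part along the face and a problem of the same kind in smaller dimension. Induction thus gives local solutions, which disagree where they overlap. To reconcile them we alternate two operations. Lemma \ref{lem:fold} makes the values of a partial solution nearly collinear, which takes care of pairs of distant points. Lemma \ref{lem:ext} then extends the partial solution, without error, over further faces. When barycentric coordinates are measured on a logarithmic scale, the number of these operations depends only on $n$.

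For fixed $n$ and rational vertices and values, $\Lambda$ is at most proportional to the bit length of the data, so the size is polynomial in that length. Two limitations should be noted. The constant $C_n$ comes from compactness arguments and we do not estimate it. Also, the coefficients of the representation are real numbers.

The theorem supplies new raw materials for the calculus of \cite{JN}, and so it applies to large-scale operators built from low-dimensional terms.
\begin{corollary}
Let $X\subset\bR^N$ be convex and compact, and let $\Phi(x)=Sx+a+\sum_iB_i^*\Phi_i(B_ix+b_i)$. Here $S$ is linear and monotone, and $\Phi_i\in\cM(\cT_i,\kappa_i)$ is defined on a polytope of dimension at most $n$ containing $B_iX+b_i$. Then
\[
\Size(\Phi)\le N+1+C_n\sum_im_i\ln(2\kappa_i\chi_i).
\]
\end{corollary}
\noindent{\bf Proof.} In the rules of \cite[Section 3.3]{JN}, affine substitution keeps $Y$, and summation takes the product of the sets $Y$. For an affine operator, $Y$ can be a simplex containing $X$. All three rules keep $G$ affine. \qed

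\section{Modifications in the well-conditioned case}\label{sec:well}
The proof of Theorem \ref{thm:main} spends separate inequalities on each simplex. When $\kappa$ is moderate and the simplices are not too flat, distant simplices can share them.
\begin{theorem}\label{thm:sqrt}
For every $n$ there is $C_n$ such that every $\Phi\in\cM(\cT,\kappa)$ satisfies
\[
\Size(\Phi)\le C_n\,\gamma^n\kappa^{4n}\Lambda^{8n+3}\sqrt m .
\]
If $\Phi=\nabla f$, the bound is again achieved by a representation of the form {\rm(\ref{qp})}.
\end{theorem}
The proof, given in Section \ref{app:sqrt}, starts from Proposition \ref{prop:local}. The way in which terms are shared is adapted from the work of Shitov \cite{Shi} and of Kwan, Sauermann and Zhao \cite{KSZ} on low-dimensional polytopes.

\section{Illustration: lower bounds}\label{sec:ill}
\subsection{Seven pieces in the plane}
Let $\alpha=\sqrt2-1$, $X=[0,1]\times[0,2]$, and
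\[
g(s)=2\operatorname{dist}(s,\{0,\alpha,1\}),\qquad \bar g(s)=1+|2s-1|,
\]
so that $g<1\le\bar g$. For $0\le\mu\le1$ put
\[
\Phi_\mu(s,t)=\big[\,s;\ (t-\bar g(s))_+-(g(s)-t)_+\,\big]+\mu[s;t].
\]
There are four affine pieces below the graph of $g$, two above the graph of $\bar g$, and one in the middle. The quadratic form of the Jacobian of $\Phi_0$ is $ds^2$ on the middle piece and $(ds\pm dt)^2$ on the others. Hence $\Phi_0$ is monotone. For $\mu>0$ we have $\Phi_\mu\in\cM(\cT,4/\mu)$, where $\cT$ is any fixed triangulation refining the seven pieces.

\begin{theorem}\label{thm:log}
$\Size(\Phi_\mu)\ge\frac14\log_2(1/\mu)-4$ for $0<\mu\le1$. Thus, for this triangulation, the largest size in $\cM(\cT,\kappa)$ is of order $\ln\kappa$ as $\kappa\to\infty$.
\end{theorem}
The example was suggested by the dense ``perpendiculars'' of the fold-and-cut problem \cite[Chapter 17]{DO}.

\medskip\noindent{\bf Proof.} Take $u,v,w$ from (\ref{fact}) with $r=\Size(\Phi_\mu)$. For $s\in[0,1)$, let $c$ be the midpoint of whichever of $[0,\alpha)$, $[\alpha,1)$ contains $s$, and let $\bar s=2c-s$. Consider the broken line through
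\begin{gather*}
(s,1),\quad(s,g(s)),\quad(c,\,g(s)+|s-c|),\quad(\bar s,g(\bar s)),\\
(\bar s,\bar g(\bar s)),\quad(\tfrac12,\,\bar g(\bar s)-|\bar s-\tfrac12|),\quad(1-\bar s,\bar g(\bar s)),\quad(1-\bar s,1).
\end{gather*}
Each of its seven segments has length at most 2, lies in one piece, and follows the null direction of the form of that piece. So $\Delta_{\Phi_\mu}\le4\mu$ for its endpoints, and by (\ref{fact}) the values of $w$ there differ by at most $2\sqrt\mu$. Also $1-\bar s\equiv s-\alpha\pmod1$.

Let $N=\lfloor(56\sqrt\mu)^{-1/2}\rfloor$. For $0\le j<N$ let $x_j=(s_j,1)$, where $s_j$ is the fractional part of $-j\alpha$. We have just seen that $|w(x_{j+1})-w(x_j)|\le14\sqrt\mu$. Since $\operatorname{dist}(q\sqrt2,\mathbf Z)\ge1/(4q)$ for positive integers $q$, we get for $i\ne j$
\[
|w(x_i)-w(x_j)|<14N\sqrt\mu\le\frac1{4N}\le|s_i-s_j|\le\Delta_{\Phi_\mu}(x_i,x_j)^{1/2}.
\]
Hence $\ip{u(x_i)}{v(x_j)}+\ip{u(x_j)}{v(x_i)}>0$. As $\ip{u(x)}{v(x)}=0$ for all $x$, the vectors $u(x_j)$ have pairwise distinct supports. Thus $2^r\ge N$, whence $2^{r+1}\ge N+1\ge\mu^{-1/4}/8$. The matching upper bound is Theorem \ref{thm:main}. \qed

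\subsection{Regular grids}
\begin{proposition}\label{prop:count}
If $\cT$ has $\nu$ vertices in the interior of $X$, then some $\Phi\in\cM(\cT,2)$ has $\Size(\Phi)\ge\sqrt{\nu/3}$.
\end{proposition}
\noindent{\bf Proof.} We count parameters, as is done for polygons in \cite{FRT}. Take a representation of size $r$ of a nonconstant operator. Passing to the affine hull of $Y$, we may assume that $F=\bR^j$ with $j<r$. Then $A,a,G,Y$ are specified by at most $nr+2r^2\le3nr^2$ real numbers.

Let $x$ be interior to $X$, and let $y$ be any solution of the auxiliary v.i. at $x$. Monotonicity of $G$ gives $\ip{Ay+a-\Phi(x')}{x-x'}\ge0$ for all $x'\in X$. By continuity of $\Phi$ it follows that $Ay+a=\Phi(x)$. So the values of $\Phi$ at the interior vertices are a semialgebraic function of the parameters. For $3r^2<\nu$ they lie in a semialgebraic set of dimension less than $n\nu$. But all small perturbations of the identity at the interior vertices belong to $\cM(\cT,2)$, and their values fill an open subset of $\bR^{n\nu}$. \qed

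\medskip
Cut the unit cube into $N^n$ equal cubes, $N\ge2$, and cut each of them into $n!$ simplices in the standard way. Then $m=n!N^n$, $\nu=(N-1)^n$, $\gamma=O(1)$ and $\chi=O(N)$. By Theorem \ref{thm:sqrt} and Proposition \ref{prop:count}, for some $c_n,C_n>0$,
\[
c_n\sqrt m\ \le\max_{\Phi\in\cM(\cT,2)}\Size(\Phi)\ \le\ C_n\sqrt m\,\ln^{8n+3}m .
\]
We do not know the exact order when $m$ and $\kappa$ grow together.

\appendix
\section{Proofs}
\subsection{Folding a complex of cones}\label{app:complex}
A {\sl $d$-colored complex} is a family $K$ of subsets (faces) of a finite set $V$ which contains $\emptyset$ and is closed under taking subsets, together with a coloring of $V$ by $1,\dots,d$ in which the vertices of each face have distinct colors. The {\sl type} of a face is its set of colors. We identify $\bR^\sigma$ with a coordinate subspace of $\bR^V$ and put $K^+=\bigcup_{\sigma\in K}\bR^\sigma_+$.

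Let $Q$ be a bilinear form on $\bR^V$, not necessarily symmetric, and write $Q(\lambda)=Q(\lambda,\lambda)$. We call $Q$ {\sl $\eps$-regular} if $|Q_{ij}|\le1/\eps$ for all $i,j$, if $Q_{ij}=Q_{ji}$ for $\{i,j\}\in K$, and if
\begin{equation}\label{reg}
Q(\lambda)+Q(\lambda')-2Q(\lambda,\lambda')\ge\eps|\lambda-\lambda'|^2\quad\forall\lambda,\lambda'\in K^+.
\end{equation}

\begin{proposition}\label{prop:complex}
For every $d$ there is $\eps_d>0$ with the following property. If $K$ is $d$-colored and $Q$ is $\eps$-regular with $\eps\le\eps_d$, then there is a homogeneous $w:K^+\to\bR^d$ with $|w(\lambda)|^2=Q(\lambda)$ such that $\Gr w-Q$ has nonnegative rank $O(\ln(1/\eps))$ on $\bR^\sigma_+\times K^+$ for every $\sigma\in K$.
\end{proposition}

\noindent{\bf Proof.} Put $\ell=\ln(1/\eps)$. A {\sl constant} is a number independent of $K,Q,\eps$. We take $\eps$ below a constant threshold, which is lowered finitely many times. A kernel is {\sl cheap} if its nonnegative rank is at most a constant times $\ell$. We say that $w$ {\sl folds} $\xi$ if $|w|=|\xi|$ and $\Gr w-\Gr\xi$ is cheap; this relation is transitive. All maps on $K^+$ with values in $\bR^d$ will be homogeneous. When estimating ranks we may therefore restrict attention to {\sl normalized} points, those with $Q(\lambda)=1$.

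\medskip\noindent{\bf 1$^0$. Links.} The link of $\tau\in K$ is $K_\tau=\{\sigma:\sigma\cap\tau=\emptyset,\ \sigma\cup\tau\in K\}$. It is colored by the colors not used in $\tau$; let $V_\tau$ be its set of vertices. Put $\St(\tau)=\bR^\tau_+\times K_\tau^+\subset K^+$, and write its points as $\lambda=\lambda_\tau+y$ with $y\in K^+_\tau$.

Every vector of $\bR^\tau$ is a difference of two nonnegative ones, so (\ref{reg}) gives $Q_{\tau\tau}\succeq\eps I$. Set
\[
\pi_\tau\lambda=Q_{\tau\tau}^{1/2}\lambda_\tau+Q_{\tau\tau}^{-1/2}Q_{\tau V_\tau}y,\qquad
Q_\tau=Q_{V_\tau V_\tau}-Q_{V_\tau\tau}Q_{\tau\tau}^{-1}Q_{\tau V_\tau}.
\]
Since $Q_{V_\tau\tau}=Q_{\tau V_\tau}^T$, on $\St(\tau)$ we have
\begin{equation}\label{schur}
Q(\lambda,\lambda')=\ip{\pi_\tau\lambda}{\pi_\tau\lambda'}+Q_\tau(y,y').
\end{equation}
Given $y,y'$, we can choose $\lambda_\tau,\lambda'_\tau\ge0$ with $\pi_\tau\lambda=\pi_\tau\lambda'$. So $Q_\tau$ inherits (\ref{reg}). Its entries are at most $\eps^{-1}+d\eps^{-3}$ in absolute value. Thus {\sl all the forms $Q_\tau$ are $\eps^4$-regular.} For $\tau\subset\tau'$, the link of $\tau'\setminus\tau$ in $(K_\tau,Q_\tau)$ is $(K_{\tau'},Q_{\tau'})$, by the quotient rule for Schur complements.

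We shall construct maps $\omega_\tau:K^+_\tau\to\bR^{d-|\tau|}$ by downward induction on $|\tau|$; the map sought is $\omega_\emptyset$. For $|\tau|=d$ we have $K_\tau^+=\{0\}$ and there is nothing to do. Once $\omega_\tau$ is available, it defines the {\sl chart}
\[
w_\tau(\lambda)=[\pi_\tau\lambda;\,\omega_\tau(y)]\in\bR^d,\qquad\lambda\in\St(\tau),
\]
and (\ref{schur}) gives
\begin{equation}\label{chart}
(\Gr w_\tau-Q)(\lambda,\lambda')=(\Gr\omega_\tau-Q_\tau)(y,y').
\end{equation}

\medskip\noindent{\bf 2$^0$. The logarithmic scale and the induction hypothesis.} For $0\ne\lambda\in K^+$ let $\lambda_{[j]}$ be the largest coordinate of color $j$, or 0 if there is none. Define
\[
\theta(\lambda)\in\Sigma:=\{t\in[0,1]^d:\max_jt_j=1\},\qquad\theta_j(\lambda)=\big(\lambda_{[j]}/\|\lambda\|_\infty\big)^{1/\ell}.
\]
A threshold $b$ for $\theta_j$ corresponds to the threshold $b^\ell=\eps^{\ln(1/b)}$ for $\lambda_{[j]}/\|\lambda\|_\infty$. The compact set $\Sigma$ depends only on $d$, and {\sl every subset of $\Sigma$ below is chosen independently of $K,Q,\eps$.}

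For a nonempty set of colors $J$, let $\Sigma_J=\{t\in\Sigma:\supp t=J\}$ and $\Sigma^J=\{t\in\Sigma:\supp t\supset J\}$. The latter set is open in $\Sigma$. For $U\subset\Sigma$ put
\[
[U]=\theta^{-1}(U),\qquad[U]_\tau=\{\lambda\in[U]:\supp\lambda\supset\tau\}\subset\St(\tau).
\]
If $U\subset\Sigma^J$, then $[U]$ is the disjoint union of the sets $[U]_\tau$ over the faces $\tau$ of type $J$.

Let $N\subset\Sigma$ be open. A map $w:[N]\to\bR^d$ is {\sl adapted on $N$} if, for each $J$, each $t\in N\cap\Sigma_J$ has a neighborhood $U\subset N\cap\Sigma^J$ such that $w$ folds $w_\tau$ on $[U]_\tau$ for every face $\tau$ of type $J$.

These notions apply also to a link $(K_\tau,Q_\tau)$, with the same $\ell$ and with the charts built from the maps $\omega_{\tau'}$, $\tau'\supsetneq\tau$. The induction claims are:
\begin{itemize}
\item[(a)] $|\omega_\tau(y)|^2=Q_\tau(y)$, and $\Gr\omega_\tau-Q_\tau$ is cheap on $\bR^\sigma_+\times K^+_\tau$ for every $\sigma\in K_\tau$;
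\item[(b)] $\omega_\tau$ is adapted on the whole set $\Sigma$ associated with the link.
\end{itemize}
The induction step is the same for every $\tau$ and uses only $\eps^4$-regularity. We write it for $\tau=\emptyset$, assuming (a) and (b) for all nonempty faces. Regularity gives
\begin{equation}\label{size}
\eps^4\|\lambda\|_\infty^2\le Q(\lambda)\le d^2\eps^{-4}\|\lambda\|_\infty^2,\qquad\lambda\in K^+.
\end{equation}
For a constant $p\ge1$ we write $w^p=T_{\eps^p}\circ w$, with $T$ from Lemma \ref{lem:fold}. Since $w^p$ folds $w$, it is adapted wherever $w$ is.

\medskip\noindent{\bf 3$^0$. Charts are adapted.} {\sl The map which equals $w_\tau$ on $[\Sigma^J]_\tau$, for every $\tau$ of type $J$, is adapted on $\Sigma^J$.}

At points of $\Sigma_J$ this is trivial. Let $t\in\Sigma_{J'}$ with $J'\supsetneq J$. A face $\tau'$ of type $J'$ contains a unique face $\tau$ of type $J$. The logarithmic coordinates of $y$ in the link $K_\tau$ are obtained from $\theta(\lambda)$ by deleting the entries in $J$ and dividing by the largest remaining entry. This operation is continuous near $t$ and independent of $K,Q,\eps$. It sends $t$ to a point with support $J'\setminus J$. By (b), $t$ therefore has a neighborhood $U$ such that $\omega_\tau$ folds the link's chart of $\tau'\setminus\tau$ on the set of $y$ coming from $[U]_{\tau'}$. By (\ref{schur}), the difference of the Gram kernels of these two maps is $\Gr w_\tau-\Gr w_{\tau'}$. The claim follows.

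\medskip\noindent{\bf 4$^0$. Distant points.} Let $\sigma\in K$, let $\Gamma\subset\bR^\sigma_+$ be a union of at most $d$ cones, each given by at most $2d$ linear inequalities, and let $S'\subset K^+$. Call $\Gamma,S'$ {\sl $c$-distant}, for a constant $c>0$, if
\[
\|\lambda-\lambda'\|_\infty\ge\eps^c\|\lambda'\|_\infty\quad\forall\lambda\in\Gamma,\ \lambda'\in S'.
\]
In this case, with $\delta=\eps^{2c+9}$,
\begin{equation}\label{far}
\text{the kernel $1-\delta-Q$ is cheap on the normalized points of $\Gamma\times S'$.}
\end{equation}
Indeed, for normalized points (\ref{reg}) and (\ref{size}) give $2-2Q(\lambda,\lambda')\ge\eps^{2c+8}/d^2\ge4\delta$. By homogeneity, $Q(\lambda,\lambda')\le(1-2\delta)Q(\lambda)^{1/2}$ for all $\lambda\in\Gamma$ and normalized $\lambda'\in S'$. Let $\Pi$ be the polytope of \cite{BTN} lying between the ellipsoid $\{\lambda\in\bR^\sigma:Q(\lambda)\le1\}$ and its multiple by $1+\delta$. On $\Pi\cap\Gamma$ we have $Q(\cdot,\lambda')\le(1-2\delta)(1+\delta)\le1-\delta$. Now apply Lemma \ref{lem:rank}(i) to each cone of $\Gamma$.

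Suppose also that $|w|^2=Q$, and let $p\ge2c+10$ be a constant. At normalized points $|w^p-e_1|\le\delta/(4d)$. By Lemma \ref{lem:rank}(ii),
\begin{equation}\label{thin}
\rkp\big(\delta/2+\Gr w^p-1\big)\le4d\quad\text{on normalized points.}
\end{equation}
Together, (\ref{far}) and (\ref{thin}) show that {\sl $\Gr w^p-Q$ is cheap on $\Gamma\times S'$.}

Distinct points $t,t'\in\Sigma$ give distant sets as follows. Choose a color $j$ with $t_j\ne t'_j$, and numbers $a<b$ strictly between $t_j$ and $t'_j$. Put
\[
\phi(\lambda)=\lambda_{[j]}-a^\ell\|\lambda\|_\infty\ \text{ if }t_j<t'_j,\qquad
\phi(\lambda)=b^\ell\|\lambda\|_\infty-\lambda_{[j]}\ \text{ if }t_j>t'_j.
\]
Of the two open sets $\{s\in\Sigma:s_j<a\}$ and $\{s\in\Sigma:s_j>b\}$, let $U_0$ be the one containing $t$ and $U_0'$ the one containing $t'$. Then $\phi\le0$ on $[U_0]$, while $\phi(\lambda')\ge(b^\ell-a^\ell)\|\lambda'\|_\infty\ge a^\ell\|\lambda'\|_\infty$ on $[U'_0]$. The function $\phi$ is 2-Lipschitz for $\|\cdot\|_\infty$. Hence, for some constant $c$ and every $\sigma$,
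\begin{equation}\label{sep}
\Gamma=\{\lambda\in\bR^\sigma_+:\phi(\lambda)\le0\}\supset[U_0]\cap\bR^\sigma_+\quad\text{and}\quad[U_0']\quad\text{are $c$-distant.}
\end{equation}
Here $\Gamma$ is split into cones according to which coordinate is largest.

\medskip\noindent{\bf 5$^0$. From local to global along $\Sigma_J$.} {\sl Let $w$ be adapted on $N$, and let $Z\subset N\cap\Sigma_J$ be compact. There are a constant $p$ and an open set $W$, $Z\subset W\subset N\cap\Sigma^J$, such that $w^p$ folds $w_\tau$ on $[W]_\tau$ for every $\tau$ of type $J$.}

It suffices to find, for each $(t,t')\in Z\times Z$, neighborhoods $U,U'$ such that $\Gr w^p-\Gr w_\tau$ is cheap on $[U]_\tau\times[U']_\tau$ for every sufficiently large constant $p$. Indeed, finitely many of the sets $U\times U'$ cover $Z\times Z$, and then they cover $W\times W$ for some open $W\supset Z$.

For $t=t'$ such neighborhoods exist because $w$ is adapted. Let $t\ne t'$. Take $U_0,U_0'$, $c$ and $\delta$ from 4$^0$, and note that the color $j$ used there lies in $J$. Let $U,U'$ consist of the points of $U_0,U'_0$ which lie in $N\cap\Sigma^J$ and whose entries outside $J$ are less than a constant $\eta<1$, to be chosen.

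For a normalized $\lambda=\lambda_\tau+y$ in $[U]_\tau$ or $[U']_\tau$, let $\bar\lambda$ be the normalized multiple of $\lambda_\tau$. The largest coordinate of $\lambda$ belongs to $\tau$, so $\theta_j(\bar\lambda)=\theta_j(\lambda)$. By (\ref{sep}) and (\ref{far}), the kernel $1-\delta-Q(\bar\lambda,\bar\lambda')$ is cheap. Next, by (\ref{size}),
\[
|w_\tau(\lambda)-w_\tau(\lambda_\tau)|=|w_\tau(y)|=Q(y)^{1/2}\le d\eps^{-2}\eta^\ell\|\lambda\|_\infty\le d\eps^{-4}\eta^\ell.
\]
Since $w_\tau(\lambda)$ is a unit vector, $|w_\tau(\lambda)-w_\tau(\bar\lambda)|\le2d\eps^{-4}\eta^\ell$. As $\delta$ does not depend on $\eta$, we can choose $\eta$ so that this is at most $\delta/(4d)$. Also $Q(\bar\lambda,\bar\lambda')=\Gr w_\tau(\bar\lambda,\bar\lambda')$ by (\ref{chart}). Therefore
\begin{align*}
(\Gr w^p-\Gr w_\tau)(\lambda,\lambda')={}&\big[1-\delta-Q(\bar\lambda,\bar\lambda')\big]+\big[\delta/2+\Gr w^p(\lambda,\lambda')-1\big]\\
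&+\big[\delta/2+\Gr w_\tau(\bar\lambda,\bar\lambda')-\Gr w_\tau(\lambda,\lambda')\big].
\end{align*}
The first bracket is cheap. The other two have nonnegative rank at most $4d$, by (\ref{thin}) and Lemma \ref{lem:rank}(ii).

\medskip\noindent{\bf 6$^0$. Gluing.} {\sl There is a map adapted on all of $\Sigma$.}

We treat the $2^d-1$ sets $\Sigma_J$ in order of increasing $|J|$, starting with the empty map. Suppose that $w$ is adapted on an open set $N$ containing the sets already treated, and let $\Sigma_J$ be the next one. The treated sets have compact union. Choose an open neighborhood $N_1$ of this union whose closure $C$ lies in $N$. The set $D=\Sigma_J\setminus N_1$ is compact, because the limit points of $\Sigma_J$ outside it have smaller support.

Apply 5$^0$ to $Z=C\cap D$ to get $p$ and $W$. For each face $\tau$ of type $J$, Lemma \ref{lem:ext} gives a homogeneous map $T_\tau$ which folds the identity of $\bR^d$ and satisfies $w^p=T_\tau\circ w_\tau$ on $[W]_\tau$. The compact sets $C\setminus W$ and $D\setminus W$ are disjoint, so they have disjoint open neighborhoods $N_C\subset N$ and $N_D\subset\Sigma^J$. Define the new map as
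\[
w^p\ \text{ on }[N_C\cup W],\qquad T_\tau\circ w_\tau\ \text{ on }[N_D\cup W]_\tau .
\]
The two domains overlap only in $[W]$, where the definitions agree. The first map is adapted by assumption, and the second by 3$^0$ and transitivity. So the new map is adapted on $N_C\cup W\cup N_D$. This set contains $C\cup D$, and hence $\Sigma_J$ and all the sets treated before.

\medskip\noindent{\bf 7$^0$. Completing the induction.} Let $w$ be adapted on $\Sigma$, and put $w(0)=0$. We take $\omega_\emptyset=w^p$ with a large constant $p$. Then (b) holds, and $|\omega_\emptyset|^2=Q$ by (\ref{chart}). By compactness of $\Sigma\times\Sigma$, claim (a) follows once each pair $(t,t')$ has neighborhoods $U,U'$ such that $\Gr w^p-Q$ is cheap on $([U]\cap\bR^\sigma_+)\times[U']$, for all $\sigma$ and all large constants $p$.

For $t\ne t'$ this was shown in 4$^0$. Let $t=t'\in\Sigma_J$. Take $U=U'$ from the definition of an adapted map, so small that the entries in $J$ exceed a constant $b\in(0,1)$ on $U$. If $[U]$ meets $\bR^\sigma_+$, then $\sigma$ contains a unique face $\tau$ of type $J$, and all rows lie in $[U]_\tau$. On the columns from $[U]_\tau$,
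\[
\Gr w^p-Q=(\Gr w^p-\Gr w_\tau)+(\Gr w_\tau-Q).
\]
The first term is cheap because $w^p$ is adapted. The second is cheap by (\ref{chart}) and (a) for $\tau$. Any other column $\lambda'\in[U]$ has a coordinate outside $\sigma$ of magnitude at least $b^\ell\|\lambda'\|_\infty$. Thus $\bR^\sigma_+$ and the set of these columns are $\ln(1/b)$-distant, and 4$^0$ applies again. \qed

\subsection{Proof of Proposition \ref{prop:local}}\label{app:local}
Define, according to whether $\Delta=\Delta_\Phi$ or $\Delta=\Delta_f$,
\[
q(x,x')=\tfrac12\big[\ip x{\Phi(x')}+\ip{x'}{\Phi(x)}\big]\qquad\text{or}\qquad q(x,x')=\ip x{\Phi(x')}-e(x)+e(x'),
\]
where $e(x)=f(x)-\frac12\ip x{\Phi(x)}$. In both cases
\[
\Delta(x,x')=\varphi(x)+\varphi(x')-2q(x,x'),\qquad\varphi(x):=q(x,x)=\ip x{\Phi(x)}.
\]
The function $q$ is affine in each argument on each simplex, and it is symmetric when both arguments lie in one simplex. In the second case this is seen by writing $f=\frac12\ip x{Hx}+\ip cx+f_0$ on the simplex, which gives $e=\frac12\ip cx+f_0$ and $q=\ip x{Hx'}+\frac12\ip c{x+x'}$. By (\ref{norm}), $|q|\le3$, $|\varphi|\le1$, and $\varphi$ is 2-Lipschitz.

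Let $K$ be the barycentric subdivision of $\cT$, with vertices $z_i$. Color each barycenter by the number of vertices of its face, so that $d=n+1$. Let $\lambda(x)\in K^+$ be the barycentric coordinates of $x$ in $K$. The coordinates $\beta_i(x)$ of $x$ in $\cT$ are $\chi$-Lipschitz, and the entry of $\lambda(x)$ at the barycenter of a face $\tau$ is $|\tau|(\min_{i\in\tau}\beta_i-\max_{i\notin\tau}\beta_i)_+$, an empty maximum being 0. Hence $|\lambda(x)-\lambda(x')|\le O(\chi)|x-x'|$.

Put $Q_{ij}=q(z_i,z_j)+4\kappa$. Take $\lambda=s\lambda(x)$ and $\lambda'=s'\lambda(x')$ with $s,s'\ge0$, and let $\zeta=\min\{s,s'\}|x-x'|$. Then
\begin{align*}
Q(\lambda)+Q(\lambda')-2Q(\lambda,\lambda')&=ss'\Delta(x,x')+(s-s')\big(s\varphi(x)-s'\varphi(x')\big)+4\kappa(s-s')^2\\
&\ge\zeta^2/\kappa-2\zeta|s-s'|+(4\kappa-1)(s-s')^2\\
&\ge\zeta^2/(2\kappa)+(s-s')^2.
\end{align*}
Since $|\lambda-\lambda'|\le O(\chi)\zeta+|s-s'|$, the form $Q$ is $\eps$-regular with $\eps=c_n/(\kappa\chi^2)$ for a small $c_n\in(0,\eps_d]$. Take $w$ from Proposition \ref{prop:complex} and write $w(x)$ for $w(\lambda(x))$. The identity above with $s=s'=1$ gives
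\[
\Delta(x,x')-|w(x)-w(x')|^2=2(\Gr w-Q)(\lambda(x),\lambda(x')).
\]
Each simplex of $\cT$ consists of $(n+1)!$ simplices of $K$, so the bound on the rank follows.

Finally, $|w(x)|^2\le5\kappa$. Replacing a coordinate $w_i$ by $|w_i-c|$, with $c$ the midpoint of an interval containing its values, halves that interval. By (\ref{abs}) this adds to $k$ a kernel of nonnegative rank at most 2. After $O(\Lambda)$ such steps, $|w(x)-w(x')|\le1/\chi$ for all $x,x'$. \qed

\subsection{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}
By Propositions \ref{prop:fact} and \ref{prop:grad}, it suffices to bound the nonnegative rank of the kernel $k$ of Proposition \ref{prop:local}. Let $r=O(\Lambda)$ bound it on each set $\sigma\times X$. The ordinary rank of $k$ is at most $3n+5$. Put
\[
\rho=r+3n+5,\qquad R=100\rho^2\kappa.
\]
We have $|x-x'|^2/\kappa\le\Delta(x,x')\le|x-x'|^2$. The rate of change of $\Delta$ in either argument is at most $2|x-x'|$. Consequently, for points of $X$ and $\beta\le1$,
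\begin{equation}\label{var}
|x-z|+|x'-z'|\le\beta|z-z'|\quad\Rightarrow\quad|\Delta(x,x')-\Delta(z,z')|\le4\beta\kappa\,\Delta(z,z').
\end{equation}

\noindent{\bf 1$^0$. Reduction to finitely many rows.} Group the simplices by diameter into $O(\Lambda)$ dyadic ranges $(s/2,s]$ with $s\ge1/\chi$. A simplex $\sigma$ in such a group contains a ball of radius $s/(2\gamma(n+1))$ about its barycenter $z_\sigma$. By comparing volumes and coloring greedily, we split each group into $O(\gamma^nR^{2n})$ {\sl classes} in which the barycenters are at least $R^2s$ apart. Fix a class and keep only the rows $x$ lying in its simplices. Call $x'$ {\sl near} $\sigma$ if $|x'-z_\sigma|\le Rs$. A point is near at most one simplex of the class.

On $\sigma\times X$ write $k=\ip{u_\sigma(x)}{v_\sigma(x')}$ with at most $r$ nonnegative terms, scaled so that each entry of $u_\sigma$ has supremum 1. For $x'$ near $\sigma$, each entry of $v_\sigma(x')$ is then at most $(2Rs)^2$. Put $u(x)=u_\sigma(x)$ for $x\in\sigma$. Put $v(x')=v_\sigma(x')$ if $x'$ is near $\sigma$, and $v(x')=0$ if $x'$ is near no simplex of the class. The kernel
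\[
k_1(x,x')=k(x,x')-\ip{u(x)}{v(x')}
\]
has rank at most $\rho$, and $\rkp k\le r+\rkp k_1$ on the rows under consideration.

Let $x\in\sigma$. If $x'$ is near $\sigma$, then $k_1(x,x')=0$. Otherwise
\[
|k_1(x,x')-\Delta(z_\sigma,x')|\le(6\kappa/R)\,\Delta(z_\sigma,x').
\]
Here (\ref{var}) contributes $4\kappa/R$, and the bound $|k-\Delta|\le s^2$ contributes $\kappa/R$. The subtracted term contributes $\kappa/R$, because it is at most $4\rho R^2s^2$ and vanishes unless $|x'-z_\sigma|\ge R^2s/2$.

By Lemma \ref{lem:rank}(iii), the rows of $k_1$ over $\sigma$ are convex combinations of at most $2\rho$ functions $g$ from the row space of $k_1$ such that
\begin{equation}\label{virt}
g(x')=0\ \text{ near }\sigma,\qquad|g(x')-\Delta(z_\sigma,x')|\le\frac{\Delta(z_\sigma,x')}{5\rho}\ \text{ elsewhere.}
\end{equation}
We say that these functions are {\sl based} at $z_\sigma$. They satisfy $0\le g(x')\le2|x'-z_\sigma|^2$. It remains to bound the nonnegative rank of the matrix which has all the functions $g$ as its rows.

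\medskip\noindent{\bf 2$^0$. Patches.} If the class has at most $\sqrt m$ simplices, that matrix has at most $2\rho\sqrt m$ rows, which is a sufficient bound. Otherwise start with a unit cube containing $X$, and repeatedly split into $2^n$ equal cubes every cube containing more than $\sqrt m$ barycenters of the class. Call the nonempty final cubes {\sl patches}.

The parent of a patch of diameter $H$ contains two barycenters, so $H\ge R^2s/2$. There are thus $O(\Lambda)$ possible values of $H$, and at most $2^n\sqrt m$ patches for each of them. In each patch $P$ choose one of its barycenters $z_P$. Split the patches of diameter $H$ into $O(R^{2n})$ {\sl families} in which the points $z_P$ are at least $R^2H$ apart. Fix a family, and call $x'$ {\sl close} to $P$ if $|x'-z_P|\le RH$. A point is close to at most one patch of the family. If it is not close to $P$, it is near no simplex whose barycenter lies in $P$.

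\medskip\noindent{\bf 3$^0$. Sharing terms between patches.} List the rows based in $P$ as $g_{P,j}$, $1\le j\le\lceil2\rho\sqrt m\rceil$, with repetitions if necessary. Put $b_j(x')=g_{P',j}(x')$ if $x'$ is close to $P'$, and $b_j(x')=0$ if $x'$ is close to no patch of the family. The kernel $((P,j),x')\mapsto b_j(x')$ has nonnegative rank $O(\rho\sqrt m)$. The remainder $g_{P,j}(x')-b_j(x')$ vanishes when $x'$ is close to $P$. Its other entries fall into blocks of two kinds.

The first kind has the rows of one patch $P$ and the columns close to no patch. By (\ref{virt}), and by (\ref{var}) with $\beta=1/R$, column $x'$ is within relative error $1/(3\rho)$ of the constant $\Delta(z_P,x')$.

The second kind has the columns close to one patch $P'$ and the rows of all other patches. For a row based at $z$ we have $|z-z_{P'}|\ge R^2H/2$, and so
\[
0\le g_{P',j}(x')\le8R^2H^2\le(\kappa/R)\,\Delta(z,z_{P'}).
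\]
By (\ref{virt}), and by (\ref{var}) with $\beta=2/R$, the row $g_{P,j}-g_{P',j}$ is within relative error $1/(3\rho)$ of the constant $\Delta(z,z_{P'})$.

In both kinds of block the rows are restrictions of functions from the row space of $k_1$, so the rank is at most $\rho$. By Lemma \ref{lem:rank}(iii), each block has nonnegative rank at most $2\rho$. There are $O(\sqrt m)$ blocks, so a family costs $O(\rho\sqrt m)$ in total. Summing over $O(\Lambda R^{2n})$ families and $O(\Lambda\gamma^nR^{2n})$ classes, we get
\[
\rkp k=O\big(\Lambda^2\gamma^nR^{4n}\rho\sqrt m\big)=O\big(\gamma^n\kappa^{4n}\Lambda^{8n+3}\sqrt m\big),
\]
as claimed. \qed

\end{document}
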